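# Convergence of Belief Propagation in Log-Concave Linear Models of Any Order: Gaussian Computation Trees Are the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation (BP) is well understood in linear Gaussian models, where a message has two parameters. With Huber or logistic likelihoods, or with constrained priors, messages are functions and that analysis no longer applies. This paper shows that Gaussian models nevertheless control these cases. We consider scalar variables with strongly log-concave priors, and bounded log-concave likelihoods of bounded curvature, each depending on a linear combination of any number of variables.

On a tree, a change in the observations moves every quantile of a posterior marginal by an amount between the smallest and largest movement of the posterior mean over Gaussian models with the same curvature bounds. This gives a convergence condition for loopy graphs: the influence of the boundary must vanish with depth on Gaussian computation trees whose variances are chosen node by node. Under this condition, sum-product BP converges to one fixed point from every positive log-concave initialization under every totally asynchronous scheduling, and the error of its beliefs decays exponentially with the girth.

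For general matrices the condition is sufficient. It is also necessary for convergence over the whole model class when a Perron vector passes a local test. In particular, take a $0,\pm1$ matrix with $d\ge2$ nonzero entries per column and $k\ge2$ per row, and common curvature bounds. Then BP converges for all such models, initializations and schedulings if and only if $(d-2)(k-2)\,\mathrm{SNR}<1$, where SNR is the largest allowed likelihood curvature divided by the smallest allowed prior curvature.

**Keywords:** belief propagation, convergence analysis, log-concave distribution, linear model, high-order factorization

## 1. Introduction

Belief propagation (BP) approximates marginal distributions by exchanging messages on a factor graph. It is widely used for distributed estimation from sparse linear measurements. Since it can diverge on graphs with loops, conditions that guarantee its convergence are needed.

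For Gaussian models, such conditions include diagonal dominance (Weiss and Freeman, 2001) and walk-summability (Malioutov et al., 2006). Li and Wu (2019a) showed that these conditions do not depend on the pairwise factorization. They asked which feature of the pairwise linear Gaussian model makes BP converge, and proved that one informative prior suffices in that model, whatever the noise level, under a suitable initialization. For Gaussian factors of higher order, convergence is governed by the spectral radius of a matrix built from the limiting message variances (Du et al., 2018; Li and Wu, 2019b). All these results rely on the fact that the means obey a linear recursion once the variances are known.

Many linear models are not Gaussian. Outliers lead to Huber noise, binary outcomes lead to logistic likelihoods, and physical limits lead to truncated priors. The general conditions of Ihler et al. (2005) and Mooij and Kappen (2007) bound the dynamic range of the factors, which is infinite for these likelihoods on the real line. Noorshams and Wainwright (2013) treat continuous variables on loopy graphs by assuming that BP is contractive. Lacker and Zhang (2021) prove uniqueness of the homogeneous fixed point for pair interactions on regular trees when the confinement is strong enough. Yates et al. (2026) study a different question, namely when beliefs become Gaussian in shape.

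More is known for the min-sum algorithm, which computes modes. It converges under scaled diagonal dominance (Moallemi and Van Roy, 2010), and it has been analyzed for network flows (Gamarnik et al., 2012; Rebeschini and Tatikonda, 2019). We are not aware of a sharp convergence condition for sum-product BP over log-concave linear models with high-order factors.

In this paper, the non-Gaussian problem is reduced to a Gaussian one. Theorem 1 shows that, on any tree, no log-concave model is more sensitive to its observations than the worst Gaussian model with the same curvature bounds. The comparison loses no constant, so it can be applied to trees of arbitrary depth. It yields a convergence condition for every graph (Theorem 4) and an accuracy bound (Theorem 5). Theorem 7 identifies cases in which a single Gaussian model decides convergence for the whole class, and Theorem 8 gives a test that can be read directly from the coefficients.

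For regular matrices with entries $0,\pm1$, the exact condition is $(d-2)(k-2)\,\mathrm{SNR}<1$ (Corollary 9). Within this family, this answers the question of Li and Wu (2019a): pairwise measurements tolerate every noise level because $k-2=0$, and Gaussianity is not needed.

Several tools are borrowed. Relating BP to boundary influence on the computation tree is due to Weiss and Freeman (2001) and Tatikonda and Jordan (2002). The preservation of likelihood ratio order under log-concave convolution is classical (Karlin, 1968), and Leconte et al. (2013) used such an order to analyze BP for integer allocations. Lemma 3 is a finite-size criterion in the spirit of Dobrushin and Shlosman (1985). The new step is to compare messages up to a simultaneous translation and exponential tilt, and to observe that Gaussian messages determine exactly how the two can be traded.

**Notations:** Variables are indexed by $i,j$ and factors by $a,b$. The neighbors of a node $u$ form the set $\mathcal B_u$. For a matrix $\mathbf A$, $|\mathbf A|$ is its entrywise absolute value and $\rho(\mathbf A)$ is its spectral radius. For two laws on $\mathbb R$ with quantile functions $Q$ and $\widetilde Q$, the Wasserstein distances are $W_1=\int_0^1|Q-\widetilde Q|$ and $W_\infty=\sup|Q-\widetilde Q|$. The letter $C$ denotes a constant that may change from line to line.

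## 2. Log-Concave Linear Model and Belief Propagation

Section 2.1 defines the model class and its Gaussian members. Section 2.2 describes the algorithm.

### 2.1. The Model and Its Gaussian Members

Consider the posterior density
$$
p(\mathbf x\mid\mathbf y)\propto\prod_i e^{-f_i(x_i)}\prod_a e^{-g_a(s_a-y_a)},\qquad s_a=\sum_iH_{ai}x_i, \tag{1}
$$
with finitely many scalar variables. The factor graph joins $a$ and $i$ when $h_{ai}\triangleq|H_{ai}|>0$. We assume that it has no isolated node.

Each variable has an interval $\mathcal I_i=[\zeta_i,\bar\zeta_i]$ of precisions, and each factor has an interval $\mathcal I_a=[\sigma_a^2,\bar\sigma_a^2]$ of variances. Lower endpoints are positive. An upper endpoint may be $\infty$, in which case it is excluded from the interval. The model is *admissible* if every $g_a$ is finite and bounded below, and
$$
\zeta_i\le f_i''\le\bar\zeta_i,\qquad 1/\bar\sigma_a^2\le g_a''\le1/\sigma_a^2. \tag{2}
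$$
These bounds are understood as convexity statements. For example, $f_i''\ge\zeta_i$ means that $f_i(x)-\zeta_ix^2/2$ is convex. When $\bar\zeta_i=\infty$, the function $f_i$ need only be lower semicontinuous, and it may equal $+\infty$ outside an interval of positive length. Thus truncated Gaussian and elastic-net priors are covered, as are Gaussian, Huber, logistic and probit likelihoods.

Given $D_u\in\mathcal I_u$ for every node $u$, the *Gaussian model $D$* has $f_i(x)=D_ix^2/2$ and $g_a(s)=s^2/(2D_a)$. The *extreme Gaussian model* is the one with $D_i=\zeta_i$ and $D_a=\sigma_a^2$.

### 2.2. Belief Propagation

The sum-product update and the belief are
$$
m_{a\to i}(x_i)\propto\int e^{-g_a(s_a-y_a)}\prod_{j\in\mathcal B_a\setminus i}\Big[e^{-f_j(x_j)}\prod_{b\in\mathcal B_j\setminus a}m_{b\to j}(x_j)\,dx_j\Big], \tag{3}
$$
$$
q_i(x_i)\propto e^{-f_i(x_i)}\prod_{a\in\mathcal B_i}m_{a\to i}(x_i). \tag{4}
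$$
Messages are normalized to equal one at a fixed reference point. Initial messages may be any positive log-concave functions on $\mathbb R$, including constants. All later messages are then positive and log-concave (Prékopa, 1973).

Under *synchronous scheduling*, every message is recomputed from the messages of the preceding iteration. Under *totally asynchronous scheduling* (Bertsekas and Tsitsiklis, 1989), every message is recomputed infinitely often. Each input of an update may be taken from any earlier iteration, provided that these iteration indices tend to infinity.

The *age* of an initial message is zero. The age of a computed message is one plus the smallest age of its inputs, and is infinite if it has no inputs. Under synchronous scheduling, all ages at iteration $l$ are at least $l$. Under totally asynchronous scheduling, induction shows that the smallest age tends to infinity.

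In the Gaussian model $D$, messages of the form $\exp\{-(H_{ai}x_i-r_{a\to i})^2/(2v_{a\to i})\}$ keep their form, and (3) becomes
$$
\alpha_{j\to a}=D_j+\sum_{b\in\mathcal B_j\setminus a}\frac{h_{bj}^2}{v_{b\to j}},\qquad
v_{a\to i}=D_a+\sum_{j\in\mathcal B_a\setminus i}\frac{h_{aj}^2}{\alpha_{j\to a}}, \tag{5}
$$
$$
\mu_{j\to a}=\frac1{\alpha_{j\to a}}\sum_{b\in\mathcal B_j\setminus a}\frac{H_{bj}r_{b\to j}}{v_{b\to j}},\qquad
r_{a\to i}=y_a-\sum_{j\in\mathcal B_a\setminus i}H_{aj}\mu_{j\to a}. \tag{6}
$$

## 3. Comparison With Gaussian Models on Trees

Fix a variable $o$. Let $Q_{\mathbf y}$ be the quantile function of its marginal under (1). Let $\hat x_D(\mathbf y)$ be its posterior mean in the Gaussian model $D$, which is linear in $\mathbf y$.

**Theorem 1** ***(Gaussian models are the worst case)*** *Suppose that the factor graph is a tree and the model is admissible. For all observations $\mathbf y,\widetilde{\mathbf y}$ and all $t\in(0,1)$,*
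$$
\inf_D\hat x_D(\widetilde{\mathbf y}-\mathbf y)\ \le\ Q_{\widetilde{\mathbf y}}(t)-Q_{\mathbf y}(t)\ \le\ \sup_D\hat x_D(\widetilde{\mathbf y}-\mathbf y), \tag{7}
$$
*where $D$ ranges over all choices $D_u\in\mathcal I_u$.*

**Proof** See Appendix A. ■

For the joint mode of a smooth model, a bound like (7) follows by differentiating the optimality equations, which is how Moallemi and Van Roy (2010) analyze min-sum. A marginal depends on the curvatures at all points at once. Theorem 1 shows that a single curvature per node still accounts for the worst case, including in the tails.

For a general graph, let $\mathcal T_N(i)$ be the tree of non-backtracking walks of length at most $2N$ from the variable $i$, where $N\ge1$. Each node inherits the function, coefficients and interval of the node at which its walk ends. The variables at depth $2N$ form the *boundary*.

Give each node of this tree its own parameter $D_u\in\mathcal I_u$, so that copies of the same node may differ, and set all observations to zero. Let $\hat x_D[\mathbf z]$ be the conditional mean of the root when the boundary is fixed at $\mathbf z$. Define
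$$
\Lambda_N\triangleq\max_i\ \sup_D\ \max_{\|\mathbf z\|_\infty\le1}\big|\hat x_D[\mathbf z]\big|,\qquad
\lambda_*\triangleq\limsup_{N\to\infty}\Lambda_N^{1/N}. \tag{8}
$$
An empty boundary contributes zero. These quantities involve only Gaussian models, and depend only on $\mathbf H$ and the intervals.

**Corollary 2** ***(Exact boundary influence)*** *For an admissible model on $\mathcal T_N(i)$, let $p_{\mathbf z}$ be the root marginal when the boundary is fixed at $\mathbf z$. Then*
$$
W_\infty(p_{\mathbf z},p_{\widetilde{\mathbf z}})\le\Lambda_N\|\mathbf z-\widetilde{\mathbf z}\|_\infty .
$$
*No smaller constant is valid for all roots and all admissible models on these trees.*

**Proof** Fixing the boundary deletes its variables and subtracts $\sum_jH_{aj}z_j$ from the adjacent observations, so Theorem 1 applies. Gaussian models on the tree are admissible, which gives optimality. ■

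## 4. Convergence Analysis on Loopy Graphs

We first show that $\lambda_*<1$, whenever it holds, can be certified at a finite depth. Put
$$
\zeta\triangleq\min_i\zeta_i,\qquad\kappa\triangleq1+\max_a\frac{\sum_ih_{ai}^2}{\zeta\sigma_a^2}.
$$

**Lemma 3** *We have $\lambda_*<1$ if and only if $\kappa\Lambda_{N_0}<1$ for some $N_0$.*

**Proof** See Appendix C. ■

**Theorem 4** ***(Convergence under totally asynchronous scheduling)*** *Suppose that $\lambda_*<1$, and choose $N_0$ as in Lemma 3. For every admissible model:*

1. *The update (3) has exactly one fixed point with positive log-concave messages. Denote its beliefs by $q_i^*$.*
2. *From every positive log-concave initialization and under every totally asynchronous scheduling, the messages converge pointwise to this fixed point, and the beliefs converge in total variation.*
3. *If all messages at iteration $l$ have age at least $N\ge N_0$, then*
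$$
W_1\big(q_i^{(l)},q_i^*\big)\le C\sqrt N\,\Lambda_N. \tag{9}
$$
*The constant may depend on the model, initialization and scheduling, but not on $l$ or $N$.*

**Proof** See Appendix D. ■

Under synchronous scheduling we may take $N=l$, so the exponential rate of the beliefs is at most $\lambda_*$. The next result relates their limits to the true marginals $p_i$. Let $\mathbf x^0$ be the vector of prior modes.

**Theorem 5** ***(Accuracy of the converged beliefs)*** *Suppose that the model is admissible and $\kappa\Lambda_{N_0}\le1/2$. If the factor graph has girth greater than $4N$, where $N\ge N_0$, then*
$$
\max_iW_1(p_i,q_i^*)\le C\sqrt N\,\Lambda_N .
$$
*Here $C$ depends only on $N_0$ and on upper bounds for the degrees, $h_{ai}$, $1/\zeta_i$, $1/\sigma_a^2$ and $|g_a'((\mathbf H\mathbf x^0)_a-y_a)|$. In particular, it does not depend on the number of variables.*

**Proof** See Appendix E. ■

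## 5. Exact and Easily Verifiable Conditions

We say that BP *converges on the class* if conclusions 1 and 2 of Theorem 4 hold for every admissible model with the given matrix and intervals.

Run (5) for the extreme Gaussian model, starting from $v_{a\to i}=\sigma_a^2$. The variances increase and are bounded, so they converge to a fixed point $(\alpha^*,v^*)$. At this fixed point, (6) reads $\mathbf r\mapsto\mathbf A\mathbf r+\mathbf c$. The matrix $\mathbf A$ is the high-order counterpart of the matrix in Li and Wu (2019a, Theorem 2).

**Lemma 6** *We have $\lambda_*\ge\rho(|\mathbf A|)$, with equality when every interval is a single point. If $\rho(|\mathbf A|)\ge1$, BP does not converge on the class.*

**Proof** See Appendix F. ■

For Gaussian models, Theorem 4 therefore reduces to the known condition $\rho(|\mathbf A|)<1$. The next theorem shows when this same condition decides convergence on the class, however large the upper endpoints are.

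**Theorem 7** ***(One Gaussian model decides the class)*** *Let $\lambda=\rho(|\mathbf A|)>0$, and suppose that $|\mathbf A|\mathbf r^*=\lambda\mathbf r^*$ for a positive vector $\mathbf r^*$. Put*
$$
\mu^*_{j\to a}=\frac1{\alpha^*_{j\to a}}\sum_{b\in\mathcal B_j\setminus a}\frac{h_{bj}r^*_{b\to j}}{v^*_{b\to j}}.
$$
*Suppose that, for every edge $(a,j)$, every $b\in\mathcal B_j\setminus a$ and every $i\in\mathcal B_a\setminus j$,*
$$
h_{bj}\mu^*_{j\to a}\le r^*_{b\to j},\qquad
\lambda h_{aj}\frac{r^*_{a\to i}}{v^*_{a\to i}}\le\alpha^*_{j\to a}\mu^*_{j\to a}. \tag{10}
$$
*Then $\lambda_*=\rho(|\mathbf A|)$, and BP converges on the class if and only if $\rho(|\mathbf A|)<1$.*

**Proof** See Appendix G. ■

The following test needs neither the limiting variances nor an eigenvector. For fixed $\lambda$, it is a system of linear inequalities.

**Theorem 8** ***(A test on the coefficients)*** *Suppose that there are $\lambda>0$ and positive node weights $w_u$ such that, for every edge $(a,i)$,*
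$$
\sum_{b\in\mathcal B_i\setminus a}h_{bi}w_b\le\zeta_iw_i+\lambda h_{ai}w_a,\qquad
\sum_{j\in\mathcal B_a\setminus i}h_{aj}w_j\le\lambda\big(\sigma_a^2w_a+h_{ai}w_i\big). \tag{11}
$$
*Then $\Lambda_N\le C\lambda^N$. In particular, BP converges on the class if $\lambda<1$.*

*If all inequalities in (11) hold in the reverse direction instead, then $\rho(|\mathbf A|)\ge\lambda$. If, in addition, $\mathbf H$ is nonnegative, the extreme Gaussian model has two synchronous runs with the following property. At each variable and each iteration $l\ge1$, the difference of their belief means has sign $(-1)^l$ and modulus at least $c\lambda^l$, where $c>0$.*

**Proof** See Appendix H. ■

**Corollary 9** ***(Exact threshold)*** *Let $\mathbf H$ have entries $0,\pm1$. Let $\zeta_i=\zeta$ and $\sigma_a^2=\sigma^2$ for all nodes, with arbitrary upper endpoints, and put $\mathrm{SNR}=1/(\zeta\sigma^2)$. For integers $d,k\ge2$, let $\lambda$ be the smaller root of*
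$$
(d-1-\lambda)(k-1-\lambda)\,\mathrm{SNR}=\lambda. \tag{12}
$$

1. *Suppose that each column has at most $d$ nonzero entries and each row has at most $k$. If*
$$
(d-2)(k-2)\,\mathrm{SNR}<1, \tag{13}
$$
*then $\lambda<1$ and BP converges on the class. Under synchronous scheduling, $W_1(q_i^{(l)},q_i^*)=O(\sqrt l\,\lambda^l)$.*
2. *Suppose that the counts are exactly $d$ and $k$. Then $\lambda_*=\lambda$, and BP converges on the class if and only if (13) holds. If the entries are $0,1$ and (13) fails, the extreme Gaussian model has a synchronous run whose belief means do not converge.*

**Proof** The two sides of (12) are oppositely ordered at $0$ and at $\min(d,k)-1$. Hence $\lambda$ lies strictly between these numbers, and the other root lies above them. Evaluating at $1$ shows that $\lambda<1$ is equivalent to (13).

Take $w_a=1$ and $w_i=(d-1-\lambda)/\zeta$. These weights satisfy (11), with equality in the regular case. Now apply Theorem 4, Lemma 6 and Theorem 8. ■

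The threshold is exact on every regular graph, whatever its size or cycle structure. For regular $0,1$ matrices, Theorem 8 also shows that the exponential rate $\lambda$ is attained.

For comparison, consider a regular graph without four-cycles. The information matrix of the extreme Gaussian model has diagonal entries $\zeta+d/\sigma^2$ and absolute off-diagonal row sums $d(k-1)/\sigma^2$. Walk-summability and scaled diagonal dominance thus require $d(k-2)\,\mathrm{SNR}<1$. Unlike that condition, (13) is symmetric in $d$ and $k$, and it holds at every SNR when $d=2$.

There is also a local form for irregular $0,\pm1$ matrices with degrees $d_i$ and $k_a$. Take $w_i=1$ and $w_a=c>0$ in Theorem 8. BP converges on the class if $\zeta_i>c(d_i-2)$ and $c\sigma_a^2>k_a-2$ at all nodes. It does not if $\zeta_i\le c(d_i-2)$ and $c\sigma_a^2\le k_a-2$ at all nodes.

## 6. Applications

The rate bounds below are computed from (12).

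### 6.1. Flow Estimation With Capacities

Let $x_i$ be the flow on a link, with a Gaussian prior truncated to its capacity interval. Each junction measures its net inflow with Huber noise. Then $\mathbf H$ is an incidence matrix and $d=2$, so BP converges on every network at every finite SNR. With at most four links per junction and $\mathrm{SNR}=10$, we obtain $\lambda\approx0.953$.

### 6.2. Rating From Team Contests

Let $x_i$ be the skill of a player, with prior variance $\tau^2$ under a Gaussian prior. In contest $a$, winners have coefficient $+1$ and losers have coefficient $-1$. Take $y_a=0$ and $g_a(s)=\log(1+e^{-s})$, so that $g_a''\le1/4$.

If each player enters at most $d$ contests with at most $k$ participants each, BP converges when $(d-2)(k-2)\tau^2<4$. For $k=4$, $d=3$ and $\tau=1$, we obtain $\lambda\approx0.725$.

### 6.3. Robust Reconstruction of a Nonnegative Image

Suppose that each measurement sums six pixels and each pixel enters three measurements. With half-Gaussian priors and Huber noise, BP converges for $\mathrm{SNR}<1/4$. No larger range is valid for all models with these curvature bounds. Without four-cycles, diagonal dominance stops at $1/12$. At $\mathrm{SNR}=1/8$, we obtain $\lambda\approx0.699$.

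## 7. Conclusions

For scalar linear models with strongly log-concave priors and log-concave likelihoods of bounded curvature, the worst sensitivity of a marginal on a tree equals the worst sensitivity of a Gaussian mean. This gives a condition, stated entirely in Gaussian terms, for the convergence of sum-product BP and for its accuracy on graphs of large girth.

The condition is necessary and sufficient for convergence on the class under (10), and for regular $0,\pm1$ matrices with common bounds, where it becomes $(d-2)(k-2)\,\mathrm{SNR}<1$. For general matrices only sufficiency is claimed, since (8) lets copies of a node have different variances. The results do not cover vector variables or flat priors. In particular, they do not subsume Theorem 10 of Li and Wu (2019a), which allows flat priors and arbitrary coefficients in the pairwise Gaussian case.

## Appendix A. Proof of Theorem 1

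**An order on potentials.** A *potential* is a convex function $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ whose domain has nonempty interior. Set $\phi'=-\infty$ to the left of the domain and $\phi'=+\infty$ to its right. Write $\psi\preceq\phi$ if $\psi'\ge\phi'$ almost everywhere. With $p=e^{-\psi}$ and $q=e^{-\phi}$, this implies
$$
p(s)q(t)\ge p(t)q(s)\quad\text{for almost all }s<t. \tag{14}
$$
Indeed, suppose that the right side is positive and that $s,t$ are not endpoints of either domain. Then $\psi'\ge\phi'$ forces both potentials to be finite on $[s,t]$, and (14) follows by integration.

If $p$ and $q$ are integrable, integrating (14) over $s\le x<t$ shows that the distribution function of the normalized $p$ is at least that of the normalized $q$. Thus the quantiles of $p$ are at most those of $q$.

Define
$$
T_{c,\tau}\phi(x)=\phi(x-c)-\tau x,\qquad \phi\,\square\,\chi=-\log\big(e^{-\phi}*e^{-\chi}\big).
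$$
By convexity, $T_{c,\tau}\phi$ increases in the order $\preceq$ with both $c$ and $\tau$. We use $\square$ only when one potential is finite and the other is strongly convex. The result is then finite, and it is convex by Prékopa's theorem.

If $\psi\preceq\phi$, then $\psi\,\square\,\chi\preceq\phi\,\square\,\chi$. To see this, put $R=e^{-\chi}$. For $x<x'$, the basic composition formula (Karlin, 1968) gives
$$
\begin{aligned}
&(p*R)(x)\,(q*R)(x')-(p*R)(x')\,(q*R)(x)\\
&\quad=\iint_{s<t}\big[p(s)q(t)-p(t)q(s)\big]\big[R(x-s)R(x'-t)-R(x-t)R(x'-s)\big]\,ds\,dt .
\end{aligned}
$$
The first bracket is nonnegative by (14), and the second by log-concavity. Hence $(q*R)/(p*R)$ is nondecreasing, as required.

We obtain two rules:
$$
\psi_n\preceq T_{c,\tau_n}\phi_n\ (n=1,2)\quad\Longrightarrow\quad\psi_1+\psi_2\preceq T_{c,\tau_1+\tau_2}(\phi_1+\phi_2), \tag{15}
$$
$$
\psi_n\preceq T_{c_n,\tau}\phi_n\ (n=1,2)\quad\Longrightarrow\quad\psi_1\,\square\,\psi_2\preceq T_{c_1+c_2,\tau}(\phi_1\,\square\,\phi_2). \tag{16}
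$$
Rule (15) is used only when one pair is finite, and follows by adding derivatives. Rule (16) follows by applying the monotonicity of $\square$ twice and using the identity
$$
T_{c_1,\tau}\phi_1\,\square\,T_{c_2,\tau}\phi_2=T_{c_1+c_2,\tau}(\phi_1\,\square\,\phi_2).
$$

**Domination by Gaussian pairs.** Let $(K,\delta)$, with $K>0$, denote a pair $\phi(x)=K(x-m)^2/2$ and $\psi(x)=K(x-m-\delta)^2/2$. For such a pair,
$$
\psi\preceq T_{c,\tau}\phi\iff K(\delta-c)\le\tau\iff\delta-\tau/K\le c. \tag{17}
$$
Say that a pair of potentials $(\phi,\psi)$ is *dominated* by a nonempty set $\mathcal G$ of Gaussian pairs if $\psi\preceq T_{c,\tau}\phi$ for every $(c,\tau)\in\mathbb R^2$ that satisfies (17) throughout $\mathcal G$.

Suppose that $(\phi_n,\psi_n)$ is dominated by $\mathcal G_n$ for $n=1,2$. We claim that the sum of the two pairs is dominated by the set of all sums of a member of $\mathcal G_1$ and a member of $\mathcal G_2$, and likewise for $\square$.

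Under addition of Gaussian pairs, both $K$ and $K\delta$ add, so $K(\delta-c)$ adds. If $(c,\tau)$ is valid for all sums, the numbers $\tau_n=\sup_{\mathcal G_n}K(\delta-c)$ are therefore finite and satisfy $\tau_1+\tau_2\le\tau$. Domination gives $\psi_n\preceq T_{c,\tau_n}\phi_n$, and (15) proves the claim for sums.

Under $\square$, both $1/K$ and $\delta$ add, so $\delta-\tau/K$ adds. If $(c,\tau)$ is valid for all convolutions, the numbers $c_n=\sup_{\mathcal G_n}(\delta-\tau/K)$ are finite and satisfy $c_1+c_2\le c$. Now (16) proves the claim for $\square$.

It remains to find dominated pairs from which to start. Let $\mathcal K\subset(0,\infty)$ be an interval, and suppose that $\inf\mathcal K\le\phi''\le\sup\mathcal K$. For every real $e$ for which $\inf_{K\in\mathcal K}Ke$ is finite,
$$
\phi'(x+e)\ge\phi'(x)+\inf_{K\in\mathcal K}Ke\quad\text{almost everywhere}.
$$
Taking $e=c-\delta$ shows that $(\phi,\phi(\cdot-\delta))$ is dominated by $\mathcal K\times\{\delta\}$. In particular:

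- $(f_i,f_i)$ is dominated by $\{(D_i,0):D_i\in\mathcal I_i\}$;
- $(g_a(\cdot-y_a),g_a(\cdot-\widetilde y_a))$ is dominated by $\{(1/D_a,\widetilde y_a-y_a):D_a\in\mathcal I_a\}$.

**Induction over the tree.** Root the tree at $o$. Moving away from the root, rescale each factor argument and then each child variable by a nonzero real number, so that
$$
s_a=x_{\mathrm{parent}(a)}-\sum_{j\text{ child of }a}x_j .
$$
The root is unchanged. The observations and intervals are rescaled accordingly, which preserves admissibility and maps the family of Gaussian models onto the rescaled family. Eliminating variables from the leaves upward now gives the potentials
$$
u_i=f_i+\sum_{a\text{ child of }i}U_a,\qquad U_a=g_a(\cdot-y_a)\,\square\,u_{j_1}\,\square\cdots\square\,u_{j_n},
$$
where $j_1,\dots,j_n$ are the children of $a$. Every $u_i$ is strongly convex and every $U_a$ is finite.

Disjoint subtrees have independently chosen parameters $D_u$. Induction therefore shows that the pair of root potentials $(u_o,\widetilde u_o)$, for $\mathbf y$ and $\widetilde{\mathbf y}$, is dominated by the root pairs of all Gaussian models. These pairs have $\delta=\hat x_D(\widetilde{\mathbf y}-\mathbf y)$.

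If $c=\sup_D\hat x_D(\widetilde{\mathbf y}-\mathbf y)$ is finite, take $\tau=0$ in (17). We obtain $\widetilde u_o\preceq T_{c,0}u_o$, and hence $Q_{\widetilde{\mathbf y}}\le Q_{\mathbf y}+c$. If $c=\infty$, this bound is trivial. Exchanging $\mathbf y$ and $\widetilde{\mathbf y}$ gives the lower bound. ■

## Appendix B. Estimates for Strongly Log-Concave Models

In Appendices B, D and E, translate the variables so that the prior modes are zero, and absorb the observations into the functions $g_a$.

Let $\mathbf X$ have density proportional to $e^{-F}$ on $\mathbb R^n$, where $F$ is lower semicontinuous and $F-\zeta\|\mathbf x\|_2^2/2$ is convex. The Brascamp–Lieb inequality (Brascamp and Lieb, 1976) gives
$$
\operatorname{Var}\varphi(\mathbf X)\le\operatorname{Lip}(\varphi)^2/\zeta. \tag{18}
$$
Applying (18) to exponential tilts of the density gives $\mathbb Ee^{t(X_j-\mathbb EX_j)}\le e^{t^2/(2\zeta)}$. Hence, for any nonempty set $\mathcal S$ of coordinates,
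$$
\mathbb E\max_{j\in\mathcal S}|X_j-\mathbb EX_j|\le\sqrt{2\log(2|\mathcal S|)/\zeta}. \tag{19}
$$

If $\boldsymbol\gamma$ is a subgradient of $F$ at zero, then
$$
\|\mathbb E\mathbf X\|_2\le\|\boldsymbol\gamma\|_2/\zeta+\sqrt{n/\zeta}. \tag{20}
$$
The first term bounds the norm of the mode. For the second, move the mode to zero and note that $F(t\mathbf x)\le F(\mathbf x)-\zeta(1-t^2)\|\mathbf x\|_2^2/2$ for $0<t<1$. Integration and Jensen's inequality give $\zeta(1-t^2)\mathbb E\|\mathbf X\|_2^2\le2n\log(1/t)$. Letting $t\uparrow1$ gives $\mathbb E\|\mathbf X\|_2^2\le n/\zeta$.

**Influence of one variable.** Consider an admissible tree model, possibly with additional log-concave unary factors and with some leaves fixed. Let the variable $j$ lie below a child factor $a$ of the variable $i$. Differentiation, the Cauchy–Schwarz inequality and (18) give
$$
\Big|\frac d{dx}\mathbb E[X_j\mid X_i=x]\Big|
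=h_{ai}\,\big|\operatorname{Cov}\big(X_j,g_a'(s_a)\mid X_i=x\big)\big|\le\kappa. \tag{21}
$$

**Influence of a complete ball.** Let $\pi_{N,i}$ be the root marginal on $\mathcal T_N(i)$ with the boundary fixed at zero. Suppose that a model with $\zeta$-strongly convex negative log-density contains a copy of $\mathcal T_N(i)$, and that no other factor involves its non-boundary variables. We call this copy a *complete ball*.

The law $\nu$ of its center is a mixture of the laws $p_{\mathbf z}$ over the boundary values $\mathbf Z$. The boundary has at most $\Delta^{2N}$ variables, where $\Delta$ is the largest degree. If their means are at most $M$ in modulus, Corollary 2 and (19) give
$$
W_1(\nu,\pi_{N,i})\le\Lambda_N\,\mathbb E\|\mathbf Z\|_\infty\le\Lambda_N\big(M+C\sqrt N\big). \tag{22}
$$

## Appendix C. Proof of Lemma 3

The conditional means of a Gaussian tree solve a linear system whose matrix is at least $\zeta\mathbf I$. For $\|\mathbf z\|_\infty\le1$, the entries of the right side are bounded uniformly in $D$, because $D_a\ge\sigma_a^2$. Thus these means are uniformly bounded on trees of any fixed depth. In particular, $\Lambda_N<\infty$.

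If $\lambda_*<1$, then $\Lambda_N\to0$ and the criterion holds. Conversely, suppose that $\kappa\Lambda_{N_0}<1$. Consider a Gaussian model on $\mathcal T_n(i)$ with $n\ge N_0$ and $\|\mathbf z\|_\infty\le1$. Let $M_t$ be the largest modulus of a conditional mean at depth at most $2t$.

If $t+N_0\le n$, every variable at depth at most $2t$ is the center of a ball of radius $2N_0$ inside the tree. The tower property and linearity give
$$
M_t\le\Lambda_{N_0}M_{t+N_0}. \tag{23}
$$
A variable deeper than $2(n-N_0)$ has an ancestor at that depth. When this ancestor is fixed at zero, the variable's conditional mean is bounded by a constant $B\ge1$ that is independent of $n$, $D$ and $\mathbf z$. By (21), linearity and (23),
$$
M_n\le B+\kappa M_{n-N_0}\le B+\kappa\Lambda_{N_0}M_n .
$$
Iterating (23) now gives
$$
\Lambda_n\le\frac B{1-\kappa\Lambda_{N_0}}\,\Lambda_{N_0}^{\lfloor n/N_0\rfloor}.
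$$
Since $\Lambda_{N_0}<1$, we obtain $\lambda_*<1$. ■

## Appendix D. Proof of Theorem 4

Fix two runs of BP, each with its own initialization and scheduling. An *$N$-belief* at $i$ is a density (4) whose incoming messages have age at least $N$. These messages may come from either run and from any iterations.

Unrolling their updates expresses an $N$-belief as the root marginal of a finite tree model, in which initial messages appear as unary factors. This model has a $\zeta$-strongly convex negative log-density.

**Step 1: the means in these trees are uniformly bounded when $N\ge N_0$.** Define the age of a variable in the tree as the smallest age of a message that it receives from below. Call a variable *inner* if it and all its variable ancestors have age at least $N_0$. The root is inner. Let $M$ and $M_{\rm in}$ be the largest moduli of the means over all variables and over inner variables, respectively. Both are finite.

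A variable at distance less than $2N_0$ from an inner variable lies at most $N_0-1$ generations below some inner variable. Its age is therefore at least one, so no initial message is attached to it. Thus every inner variable is the center of a complete ball of radius $2N_0$, and (22) gives
$$
M_{\rm in}\le C+\Lambda_{N_0}M. \tag{24}
$$

Let $j$ be a variable that is not inner. The first non-inner variable on the path from the root to $j$ has age below $N_0$. Its parent factor consequently sends a message of age at most $N_0$ to an inner variable $i$, and $j$ belongs to the computation tree of that message.

The two runs compute only finitely many messages of age at most $N_0$. Hence $|\mathbb E[X_j\mid X_i=0]|\le B$ for one constant $B$. By (21) and (18),
$$
|\mathbb EX_j|\le B+\kappa\,\mathbb E|X_i|\le B+\kappa\big(M_{\rm in}+\zeta^{-1/2}\big).
$$
Since $\kappa\ge1$, the last expression bounds $M$. Together with (24) and $\kappa\Lambda_{N_0}<1$, this gives $M\le C$, uniformly over the trees.

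**Step 2: the beliefs converge.** The root of an $N$-belief has a complete ball of radius $2N$. By Step 1 and (22), every $N$-belief at $i$, for $N\ge N_0$, lies within $C\sqrt N\Lambda_N$ of $\pi_{N,i}$ in $W_1$.

This bound tends to zero, and $W_1$ is complete on laws with a finite mean. All $N$-beliefs therefore approach one law $q_i^*$ as $N\to\infty$. The triangle inequality gives (9).

**Step 3: the messages are precompact.** Let $U=-\log m_{a\to i}$ have age at least $N_0$, normalized by $U(0)=0$. This function is convex.

For every $t$, the function $h_{ai}^2x^2/(2\sigma_a^2)-g_a(H_{ai}x+t)$ is convex in $x$. Mixtures of log-convex functions are log-convex, so $h_{ai}^2x^2/(2\sigma_a^2)-U(x)$ is also convex. Thus $U'$ is Lipschitz with constant $h_{ai}^2/\sigma_a^2$.

Complete this message to an $N_0$-belief. In the resulting tree,
$$
\mathbb EU'(X_i)=H_{ai}\,\mathbb Eg_a'(s_a).
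$$
Step 1 and (18) bound the right side, and also bound $\mathbb E|X_i|$. Hence $|U'(0)|\le C$. These potentials are therefore precompact under locally uniform convergence, and they satisfy
$$
e^{-U(x)}\le e^{C|x|}. \tag{25}
$$

**Step 4: the messages converge.** Let $U_\infty$ and $\widetilde U_\infty$ be two limits of potentials on the edge $a\to i$, along sequences whose ages tend to infinity. Complete both sequences to beliefs using the same convergent sequences on the other edges into $i$. Denote the limiting sum of those other potentials by $V$.

By (25) and dominated convergence, the two belief sequences tend in total variation to densities proportional to $e^{-f_i-V-U_\infty}$ and $e^{-f_i-V-\widetilde U_\infty}$. By Step 2, both equal $q_i^*$. The continuous function $U_\infty-\widetilde U_\infty$ is therefore constant on the domain of $f_i$. This domain contains zero, so the constant is zero.

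The messages of both runs thus converge to common limits on the domains of the priors. The update (3) uses its inputs only on these domains. Since $e^{-g_a}$ is bounded, (25) lets us pass to the limit in (3). The messages therefore converge on all of $\mathbb R$ to a positive log-concave fixed point, and the beliefs converge in total variation.

The two runs were arbitrary. Every positive log-concave fixed point defines a constant run, so the fixed point is unique. ■

## Appendix E. Proof of Theorem 5

By (20), the means of the laws $\pi_{N_0,i}$ are bounded by a constant with the stated dependence.

The girth assumption makes the ball of radius $2N$ around every variable complete in the original model. Let $M$ be the largest modulus of a true posterior mean. Applying (22) at depth $N_0$ gives $M\le C+M/2$. Applying it at depth $N$ then gives
$$
W_1(p_i,\pi_{N,i})\le C\sqrt N\Lambda_N .
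$$

Next, for any $n$, give each boundary variable of $\mathcal T_n(i)$ its prior and the fixed-point messages from its missing neighbors. BP is exact on this tree, so every copy of a variable $j$ has marginal $q_j^*$. The same two applications of (22), with $n=N_0$ and $n=N$, give
$$
W_1(q_i^*,\pi_{N,i})\le C\sqrt N\Lambda_N .
$$
The triangle inequality completes the proof. ■

## Appendix F. Proof of Lemma 6

Use the extreme Gaussian parameters throughout $\mathcal T_N(i)$. The message variances at successive heights above the boundary are the iterates of (5) from $v_{a\to i}=\sigma_a^2$.

Each boundary variable has one path to the root. Hence $\max_{\|\mathbf z\|_\infty\le1}|\hat x_D[\mathbf z]|$ is the sum, over these paths, of the products of the absolute coefficients in (6) and in the root belief. All coefficients on such paths are bounded above and away from zero. Given $\epsilon\in(0,1)$, those beyond a fixed height are within a factor $1\pm\epsilon$ of the corresponding entries of $|\mathbf A|$.

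The sum of these maxima over the roots therefore lies between
$$
c_\epsilon(1-\epsilon)^N\,\mathbf 1^T|\mathbf A|^N\mathbf 1
\quad\text{and}\quad
C_\epsilon(1+\epsilon)^N\,\mathbf 1^T|\mathbf A|^{N-1}\mathbf 1,
$$
with positive constants. By Gelfand's formula, its exponential growth rate is $\rho(|\mathbf A|)$. This proves the first assertion.

For the second, we use the following theorem (Chazan and Miranker, 1969; Bertsekas and Tsitsiklis, 1989, Section 6.3). An affine iteration $\mathbf r\mapsto\mathbf A\mathbf r+\mathbf c$ converges to one limit from all starting points, under all totally asynchronous schedulings, only if $\rho(|\mathbf A|)<1$. Apply it to the extreme Gaussian model with message variances initialized at $v^*$. ■

## Appendix G. Proof of Theorem 7

Consider any Gaussian model on $\mathcal T_N(i)$ with zero observations and $\|\mathbf z\|_\infty\le1$. Say that an upward factor message has *level $\theta$* if
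$$
|r|\le\theta r^*,\qquad |r|/v\le\theta r^*/v^*,
$$
where starred quantities refer to the corresponding edge of the original graph. We show that inputs of level $\theta$ produce an output of level $\lambda\theta$. By linearity, assume that $\theta=1$.

At a variable, write $\alpha,\mu$ for the outgoing quantities and index the inputs by $b$. Equation (6) gives $\alpha|\mu|\le\alpha^*\mu^*$. The level bounds and the first inequality in (10) give
$$
\frac{|r_b|-h_b\mu^*}{v_b}\le\frac{|r_b|}{v_b}\Big(1-\frac{h_b\mu^*}{r_b^*}\Big)\le\frac{r_b^*-h_b\mu^*}{v_b^*}.
$$
Consequently,
$$
\alpha(|\mu|-\mu^*)\le\sum_bh_b\frac{|r_b|-h_b\mu^*}{v_b}-D_j\mu^*
\le\sum_bh_b\frac{r_b^*-h_b\mu^*}{v_b^*}-\zeta_j\mu^*=0 .
$$
Thus $|\mu|\le\mu^*$ as well.

At the next factor, index the inputs by $j$. We have $|r|\le\sum_jh_j\mu_j^*=\lambda r^*$. Put $\eta=\lambda r^*/v^*$. The two bounds just proved and the second inequality in (10) give
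$$
|\mu_j|-\frac{h_j\eta}{\alpha_j}\le|\mu_j|\Big(1-\frac{h_j\eta}{\alpha_j^*\mu_j^*}\Big)\le\mu_j^*-\frac{h_j\eta}{\alpha_j^*}.
$$
Multiply by $h_j$, sum over $j$, and use $D_a\ge\sigma_a^2$. This gives $|r|-\eta v\le\lambda r^*-\eta v^*=0$, so the output has level $\lambda$.

Factors adjacent to the boundary have $|r|\le\sum_jh_{aj}$ and $v\ge\sigma_a^2$, so they have a common level $C$. The messages into the root therefore have level $C\lambda^{N-1}$, and
$$
|\hat x_D[\mathbf z]|\le\frac1{\zeta_i}\sum_{a\in\mathcal B_i}\frac{h_{ai}|r_{a\to i}|}{v_{a\to i}}\le C\lambda^N .
$$
Hence $\lambda_*\le\lambda$. Lemma 6 and Theorem 4 complete the proof. ■

## Appendix H. Proof of Theorem 8

For a Gaussian message with variance $v_{a\to i}$, put
$$
t_{a\to i}=h_{ai}w_i+v_{a\to i}w_a .
$$
Consider (5) and (6) with zero observations, $D_j\ge\zeta_j$ and $D_a\ge\sigma_a^2$. Suppose that all inputs satisfy $|r_{b\to j}|\le\theta t_{b\to j}$. The first inequality in (11) gives
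$$
|\mu_{j\to a}|\le\frac\theta{\alpha_{j\to a}}\Big[(\alpha_{j\to a}-D_j)w_j+\sum_{b\in\mathcal B_j\setminus a}h_{bj}w_b\Big]
\le\theta\Big[w_j+\frac{\lambda h_{aj}w_a}{\alpha_{j\to a}}\Big]. \tag{26}
$$
The second inequality then gives
$$
|r_{a\to i}|\le\theta\Big[\sum_{j\in\mathcal B_a\setminus i}h_{aj}w_j+\lambda w_a(v_{a\to i}-D_a)\Big]\le\lambda\theta\,t_{a\to i}. \tag{27}
$$
On $\mathcal T_N(i)$ with $\|\mathbf z\|_\infty\le1$, the factors adjacent to the boundary satisfy $|r|\le Ct$, uniformly in $D$. Iterating (27) gives
$$
|\hat x_D[\mathbf z]|\le C\lambda^{N-1}\Big(w_i+\frac1{\zeta_i}\sum_{a\in\mathcal B_i}h_{ai}w_a\Big).
$$
This proves that $\Lambda_N\le C\lambda^N$.

Now suppose that (11) is reversed, and take the extreme Gaussian parameters. For the recursion with absolute coefficients and inputs $r\ge\theta t$, every inequality in (26) and (27) reverses. At the variances $v^*$, this gives $|\mathbf A|\mathbf t\ge\lambda\mathbf t$, and hence $\rho(|\mathbf A|)\ge\lambda$.

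Finally, suppose that $\mathbf H$ is nonnegative. Start two synchronous runs with equal message variances and with $\mathbf r$ differing by $\mathbf t^{(0)}$. Their difference satisfies (6) with zero observations, so the reversed inequalities give
$$
(-1)^l\Delta\mathbf r^{(l)}\ge\lambda^l\mathbf t^{(l)}.
$$
Since $t_{a\to i}/v_{a\to i}\ge w_a$, and $v^{(l)}_{a\to i}\ge\sigma_a^2$ for $l\ge1$, the difference of the belief means at $i$, multiplied by $(-1)^l$, is at least
$$
\lambda^l\,\frac{\sum_{a\in\mathcal B_i}h_{ai}w_a}{\zeta_i+\sum_{a\in\mathcal B_i}h_{ai}^2/\sigma_a^2}.
$$
This proves the last assertion. ■
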